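# Rényi versus Pure Local Privacy in Sequential Protocols: A Threshold at Order Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure local differential privacy (LDP) bounds the likelihood ratio of every message. Rényi LDP of order $\alpha$ bounds only its $\alpha$-th moment, and so admits power-law tails. We determine how much this relaxation can be worth in sequential protocols. Suppose that $n$ users with i.i.d. records each reply once, with Rényi budgets that are at most 1 and sum to at most $B\ge1$. For fixed $\alpha>1$, $\epsilon\le1$ and $\gamma\le1/10$, the transcript can be reproduced within total variation distance $\gamma$ by

$$\tilde O\Big(\epsilon^{-2}\big(B+(B/\gamma)^{2/(\alpha-1)}\big)\Big)$$

users who each send one $\epsilon$-LDP bit. For large $B$ this is optimal up to logarithmic factors in $n/(\gamma\epsilon)$, even among fully interactive simulators. Order three is therefore a threshold. From order three upward, the relaxation saves at most logarithmic factors on any statistical task, at constant error probability. At every lower order it saves a polynomial factor, already on the task of naming one keyword of a topic.

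## 1 Introduction

Local differential privacy lets a data collector learn from users who do not trust it. Its pure form requires that no message be more than $e^\epsilon$ times likelier under one record than under another. For text this is expensive, because the number of users needed grows with the dictionary.

FedLDA (Wang, Tong, and Shi 2020) tries to escape this cost in topic modeling. It replaces words by samples from a Zipfian prior and tolerates large likelihood ratios on rare outputs. At a fixed perturbation rate, its stated $(\epsilon,\delta)$ guarantee does not involve the dictionary size, and $\delta$ falls as a fixed power of $e^{-\epsilon}$. This is the shape of a Rényi guarantee: budget $\rho$ at order $\alpha$ gives $\delta=e^{-(\alpha-1)(\epsilon-\rho)}$ (Mironov 2017). The proposal raises a general question. *How much can any protocol gain from a power-law tail in the likelihood ratio, and how heavy must the tail be?*

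Existing results leave this open. Approximate LDP can be converted to pure LDP when $\delta$ is below $1/n$ (Bun, Nelson, and Stemmer 2018; Cheu et al. 2019). Starting from a constant Rényi budget, this route needs a pure budget of order $\log n$, and one user with such a budget can be worth polynomially many users with a constant budget. For particular estimation problems, Rényi privacy of order two is known to give no better rates than pure privacy (Duchi and Rogers 2019; Duchi and Ruan 2024). One might therefore expect order two to suffice for all tasks.

We show that the right order is three, and we find the exact exponent of the gain below it. Our contributions are as follows.

- **A universal simulation.** Every sequential Rényi protocol on i.i.d. records, with individual budgets at most 1 and total budget $B\ge1$, can be simulated by binary randomized response. At constant error and $\epsilon\le1$, this takes $\tilde O(B^{\max\{1,\,2/(\alpha-1)\}}/\epsilon^2)$ users.
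- **A matching lower bound.** The exponent is optimal for every $\alpha>1$. Below order three, the extremal protocol is non-interactive and combines two ingredients of FedLDA: subsampling and randomized response with a prior.
- **A scaling law for all tasks.** For sequential protocols, $n$ users with pure budget $\epsilon_0\le1$ can be replaced by $\tilde O((1+n\epsilon_0^2)/\epsilon^2)$ users with any other pure budget $\epsilon\le1$.

The simulation covers federated training in which each user takes part in one round. It does not cover protocols that revisit users, as the full FedLDA training loop does.

We next fix the model and state the results. We then describe the two stages of the simulation, prove the lower bounds, and discuss related work.

## 2 Preliminaries

### Local Protocols

Records lie in a finite set $\mathcal X$ and are drawn independently from an unknown distribution $P$. Our upper bounds do not depend on $|\mathcal X|$. We write $P\phi=\mathbb E_{x\sim P}\,\phi(x)$, and $[u]_K$ for $u$ clipped to $[-K,K]$. Distances between distributions are in total variation. A *randomizer* $Q$ assigns to each record $x$ a distribution $Q_x$ of messages, which may be continuous.

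**Definition 1 (Pure and Rényi LDP).** *A randomizer is $\epsilon$-LDP if $Q_x\le e^\epsilon Q_{x'}$ for all $x,x'$. For $\alpha>1$ and $\lambda=\alpha-1$, it is $(\alpha,\rho)$-RLDP if the $Q_x$ are mutually absolutely continuous and*

$$\int\Big(\frac{dQ_x}{dQ_{x'}}\Big)^{\alpha}dQ_{x'}\le e^{\lambda\rho}\qquad\text{for all }x,x'.$$

An $\epsilon$-LDP randomizer is $(\alpha,\min\{\epsilon,\alpha\epsilon^2/2\})$-RLDP (Bun and Steinke 2016).

In a *sequential* protocol, the collector meets each user once and chooses that user's randomizer from its coins and the earlier messages. The protocol has *total budget $B$ at order $\alpha$* if, on every transcript, the $i$-th randomizer is $(\alpha,\rho_i)$-RLDP with $\rho_i\le1$ and $\sum_i\rho_i\le B$.

A *fully interactive* protocol may revisit users. The probability (or density) of its transcript $\tau$, which includes its output, factors as $g_0(\tau)\prod_i g_i(\tau,x_i)$. It is $\epsilon$-LDP if $g_i(\tau,x)\le e^\epsilon g_i(\tau,x')$ for every user $i$, all $x,x'$ and all possible $\tau$.

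A protocol *$\gamma$-simulates* another if, for every $P$, its output is within $\gamma$ of the other's transcript. Our simulator uses only binary randomized response (RR) (Warner 1965). It sends a function $f:\mathcal X\to[-1,1]$ to a new user, who replies 1 with probability $\frac12+\frac{\epsilon}{6}f(x)$ and 0 otherwise. This is $\epsilon$-LDP for $\epsilon\le1$.

### Probabilistic Tools

We use four standard facts. All sums have boundedly many terms, and $\Lambda>0$.

**(F1)** Let $Y_t\in[0,h]$ have conditional means, given the past, that always sum to at most $\mu$. Then $\Pr[\sum Y_t>2\mu+h\Lambda]\le e^{-\Lambda}$. This follows from $e^{Y/h}\le1+2Y/h$.

**(F2)** Let $Z_t$ be $N(0,2)$ given the past, and let $h_t$ be determined by that past. Then $\mathbb E\exp(s\sum h_tZ_t-s^2\sum h_t^2)=1$ for all $s$. Consequently,

$$\Pr\Big[\,\big|\textstyle\sum h_tZ_t\big|>2R\sqrt\Lambda\ \text{ and }\ \sum h_t^2\le R^2\Big]\le2e^{-\Lambda}.$$

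**(F3)** The distance between two sequential processes is at most the expected sum, under either process, of the distances between their conditional steps. Also, $N(\mu,\sigma^2I)$ and $N(\mu',\sigma^2I)$ are within $\|\mu-\mu'\|/\sigma$.

**(F4)** If $h,h_0\ge0$ have positive integrals and $\int h_0\ge1$, their normalizations are within $\int|h-h_0|$.

## 3 Overview

Fix $\alpha>1$, and let $0<\epsilon\le1$ and $0<\gamma\le1/10$. Constants may depend on $\alpha$. The notation $\tilde O$ hides a power of $\log(n/(\gamma\epsilon))$ that depends only on $\alpha$.

**Theorem 1.** *Every sequential protocol with $n$ users and total budget $B\ge1$ at order $\alpha$ is $\gamma$-simulated by a sequential $\epsilon$-LDP protocol with at most*

$$\tilde O\Big(\epsilon^{-2}\big(B+(B/\gamma)^{2/\lambda}\big)\Big)$$

*users, each of whom sends one RR bit.*

**Theorem 2.** *Let $\rho\le1$, and let $B=\rho n$ exceed a constant depending on $\alpha$. There is a non-interactive protocol with $n$ users, each $(\alpha,\rho)$-RLDP, such that every fully interactive $\epsilon$-LDP protocol that $\gamma$-simulates it needs*

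$$\Omega\Big(\epsilon^{-2}\Big(B+\frac{(B/\gamma)^{2/\lambda}}{\log(B/\gamma)}\Big)\Big)\ \text{ users.}$$

A simulation changes the success probability on any statistical task by at most $\gamma$. Thus, for $\alpha\ge3$ and constant $\gamma$, total budget $B$ can be traded for $\tilde O(B/\epsilon^2)$ pure users. Conversely, $N$ pure users have total budget at most $\alpha\epsilon^2N/2$. Taking $\alpha=3$ gives the scaling law in the introduction. It also covers $\rho$-concentrated privacy with $\rho\le1/3$, including Gaussian noise, since that notion means $(\alpha,\alpha\rho)$-RLDP for every $\alpha$.

Informally, a likelihood ratio of size $K$ occurs about $BK^{-\lambda}$ times, and reproducing one occurrence costs about $K^2$ bits. The product $BK^{2-\lambda}$ stops growing with $K$ at $\alpha=3$. The difficulty is that the simulator does not know when these events occur, and cannot afford $K^2$ bits per user to check. We proceed in two stages.

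- *Query design* (Section 4). We replace each randomizer by queries for expectations under $P$, answered with Gaussian noise. The queries may take huge values, but their moments are controlled by the Rényi budget.
- *Answering* (Section 5). We answer such queries with RR bits, at a cost set by their second and third moments. The simulator runs ahead while ignoring large values. It then checks the whole stretch at once, and keeps or discards it so as to correct its distribution.

## 4 Design of the Queries

### Query Algorithms

A *query algorithm* is a randomized procedure that runs in *trials*. In each trial it adaptively asks queries $\phi:\mathcal X\to\mathbb R$. In its *run at threshold* $K\in[0,\infty]$, each answer is $P[\phi]_K+z$ with a fresh $z\sim N(0,1)$. Threshold $\infty$ gives unbiased answers and threshold 0 gives pure noise. Its *history* consists of its coins, queries and answers so far.

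Take a protocol as in Theorem 1, where we may assume $B\le n$. Raise each $\rho_i$ to at least $1/n$, so that the total is at most $2B$. Put

$$\Lambda=\big\lceil C_0\ln(n/(\gamma\epsilon))\big\rceil,\qquad H=e^{\Lambda/400},$$

with $C_0$ sufficiently large in terms of $\alpha$.

For a randomizer $Q$ with budget $\rho$, let $M$ be the power of two in $[\rho H,2\rho H)$. Then $e^{\Lambda/500}\le M\le2H$. Fix a record $x_0$ and set

$$\nu=Q_{x_0},\qquad L_x=dQ_x/d\nu,\qquad L_P=\mathbb E_{x\sim P}L_x .$$

The user's message has law $Q_P=L_P\,\nu$. Algorithm 1 samples from it by rejection, after locating the scale of $L_P(y)$.

---

**Algorithm 1: One trial for the randomizer $Q$**

1. Draw $y\sim\nu$ and set $m=M$.
2. Ask $\phi_m(x)=\Lambda(L_x(y)-1)/m$. From the answer $a$, form $\hat u=a/\Lambda+1/m$.
3. If $m\le1$, ask the *guard* $\Lambda\mathbf 1\{L_x(y)\le m/2\}$. The guard fails if the answer is below $3\Lambda/8$.
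4. If $\hat u>3/16$ or the guard fails, repeat line 2 to obtain a fresh $\hat u$. Accept $y$ with probability $\min\{1,\max\{0,\hat u\}\}$, reject otherwise, and stop.
5. If $m=1/M$ or a fair coin shows tails, reject and stop. Otherwise halve $m$ and return to line 2.

---

A trial asks at most $4\log_2M+3\le\Lambda$ queries. In this section, *negligible* means $e^{-\Omega(\Lambda^2)}$, which is smaller than any fixed negative power of $M$.

### Accuracy and Moments

**Lemma 1.** *At threshold $\infty$, a trial accepts with probability at least $1/(2M)$. An accepted message has law within $\beta=1/M+(2e/M)^\lambda$ of $Q_P$.*

*Proof.* Let $A(y)$ be the acceptance probability given $y$. At scale $m$, put $u=L_P(y)/m$, so that $\hat u\sim N(u,\Lambda^{-2})$.

Suppose first that $L_P(y)\le M/2$. Generate in advance the test answers of lines 2 and 3 at every scale. Outside a negligible event, all their noises have magnitude at most $\Lambda/16$. Then $\hat u>3/16$ implies $u>1/8$, while $\hat u\le3/16$ implies $u\le1/4$. In the latter case Markov's inequality gives $\Pr_{x\sim P}[L_x(y)\le m/2]\ge1/2$. The guard therefore does not fail, and $u\le1/2$ at the next scale.

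If the tests never trigger line 4, then $L_P(y)\le1/(4M)$. Otherwise, the first scale $m$ at which they do has $u\in[1/8,1/2]$. The trial reaches that scale with probability $m/M$ and then accepts with probability $u$, up to a negligible error. Hence $|MA(y)-L_P(y)|\le1/M$.

If $L_P(y)>M/2$, then $|MA(y)-L_P(y)|\le L_P(y)$. By Jensen's inequality, such $y$ have $Q_P$-mass at most $(2/M)^\lambda\int L_P^\alpha\,d\nu\le(2e/M)^\lambda$. Thus $\int|MA-L_P|\,d\nu\le\beta\le1/2$. This bounds the acceptance probability, and (F4) bounds the distance. ∎

Define $G(u)=u^2$ for $0\le u\le1$ and $G(u)=u^\alpha$ for $u\ge1$. The next bound holds even when the answers are biased by clipping, which is the purpose of the guard.

**Lemma 2.** *At every threshold and for every record $x$, the queries of one trial satisfy*

$$\mathbb E\sum_\phi G\big(|\phi(x)|/\Lambda\big)=O(\Lambda\rho/M)=O(\Lambda/H).$$

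*Proof.* For $v\ge0$, the function $v^\alpha-1-\alpha(v-1)$ is at least a positive constant times $G(|v-1|)$. Indeed, it is positive away from 1, quadratic near 1, and of order $v^\alpha$ at infinity. Since $e^{\lambda\rho}-1=O(\rho)$, Definition 1 gives

$$\int L_{x'}\,G\big(|L_x/L_{x'}-1|\big)\,d\nu=O(\rho)\qquad\text{for all }x,x'. \tag{1}$$

Note that $G(u)/u$ is nondecreasing and that $G(cu)\le c^{\alpha+2}G(u)$ for $c\ge1$.

There are at most $\Lambda$ scales, and the coins let a trial reach scale $m$ with probability at most $m/M$. We show that each query at each scale contributes $O(\rho/M)$.

*The query $\phi_m$ with $m\ge1$.* Here $mG(|L_x-1|/m)\le G(|L_x-1|)$. Apply (1) with $x'=x_0$.

*The guard.* Here $m\le1$ and $\mathbf 1\{L_x\le m/2\}\le4G(|L_x-1|)$. Apply (1) in the same way.

*The query $\phi_m$ with $m\le1/2$.* The guard at scale $2m$ must not have failed. Clipping can only lower its mean, so given $y$ this has probability at most

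$$4\Pr_{x'\sim P}[L_{x'}(y)\le m]+e^{-\Lambda^2/128}.$$

The second term contributes at most $e^{-\Lambda^2/128}M^{\alpha+2}\,O(\rho/M)=O(\rho/M)$. For the first, whenever $L_{x'}\le m$ we have

$$mG\Big(\frac{|L_x-1|}{m}\Big)\le L_{x'}G\Big(\frac{|L_x-L_{x_0}|}{L_{x'}}\Big)\le2^{\alpha+2}L_{x'}\Big[G\Big(\Big|\frac{L_x}{L_{x'}}-1\Big|\Big)+G\Big(\Big|\frac{L_{x_0}}{L_{x'}}-1\Big|\Big)\Big].$$

Integrate, apply (1) twice, and average over $x'\sim P$. ∎

## 5 Answering Mechanism

### Limitation of Direct Answering

A bounded vector of queries can be answered at a cost that does not depend on its dimension.

**Lemma 3.** *Let $\Phi:\mathcal X\to\mathbb R^d$ satisfy $\|\Phi(x)\|\le R$, where $R,\Lambda\ge1$. Put $s=\lceil144R^2\Lambda/\epsilon^2\rceil$. With at most $12s$ RR users, one can sample within $(s+2)e^{-\Lambda}$ of $N(P\Phi,I)$.*

*Proof.* Put $R'=2R\sqrt\Lambda$ and $\pi=6R'/(\epsilon\sqrt s)\le1$. Draw a proposal $z\sim N(0,I)$. Send $f(x)=[\langle z,\Phi(x)\rangle]_{R'}/R'$ to a Poisson number of users with mean $\pi$, and accept if none replies 0. The acceptance probability is $e^{-\pi/2}e^{U}\ge1/e$, where $U=R'\,Pf/\sqrt s$ and $|U|\le1/6$.

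Let $V=\langle z,P\Phi\rangle/\sqrt s$. A standard normal $\xi$ satisfies $\mathbb E(|\xi|-t)_+^2\le e^{-t^2/2}$, so $\|U-V\|_2\le Re^{-\Lambda}/\sqrt s$. Hence

$$\mathbb E|e^U-e^V|\le\|U-V\|_2\,\|e^U+e^V\|_2\le3Re^{-\Lambda}/\sqrt s\le e^{-\Lambda}.$$

Since $\mathbb Ee^V\ge1$, (F4) shows that an accepted proposal is within $e^{-\Lambda}$ of $N(P\Phi/\sqrt s,I)$. Output the sum of $s$ accepted proposals divided by $\sqrt s$.

Abort if this requires more than $6s$ proposals or $12s$ users. By Chernoff bounds, the abort probability is at most $2e^{-s/4}\le2e^{-\Lambda}$. ∎

To *measure* an arbitrary $\Phi$ with radius $R$ and noise $\sigma\le R$, apply Lemma 3 to $\Phi\,\mathbf 1\{\|\Phi\|\le R\}/\sigma$ and multiply the result by $\sigma$. This takes $O(\Lambda R^2/(\sigma\epsilon)^2)$ users. The distance of the result from $N(P\Phi,\sigma^2I)$ is at most

$$O\big(\Lambda R^2/(\sigma\epsilon)^2\big)\,e^{-\Lambda}+P\big(\|\Phi\|\mathbf 1\{\|\Phi\|>R\}\big)/\sigma. \tag{2}$$

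Measuring queries one by one pays for the largest possible value every time. They cannot simply be measured together, because each depends on the previous answers. The following theorem removes this obstacle. Let $\psi(u)=u^2+|u|^3$.

**Theorem 3.** *Let $\Lambda$ exceed an absolute constant. Consider a query algorithm with $T$ trials of at most $\Lambda$ queries each. Suppose that $K\ge1$, $b\le\Lambda^{-9}$, and $T,K,1/b,1/\epsilon\le e^{\Lambda/100}$. There is a sequential protocol with $O(\Lambda^{27}(bT+K^2)/\epsilon^2)$ RR users and the following property.*

*Suppose that under $P$, at every threshold in $[0,K]$ and after every history of complete trials, the next trial satisfies*

$$\mathbb E\sum_\phi\psi([\phi(x)]_K)\le b\qquad\text{for every }x. \tag{3}$$

*Then the protocol's output is within $e^{-\Lambda/4}$ of the run at threshold $K$.*

### Nested Lookahead

Replace every query by $[\phi]_K$, and extend the algorithm by empty trials after trial $T$. Let *level $j$* be the run at threshold $K_j$, where $K_{-1}=0$ and $K_j=2^j$ for $j\ge0$. Put

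$$\ell_j=4^j\lfloor\Lambda^{-9}/b\rfloor,\qquad\theta=\Lambda^{-4},\qquad\sigma=\Lambda^{-5}.$$

Let $J\ge0$ be least with $2^J\ge K$ and $\ell_J\ge T$. Then

$$4^J=O(K^2+\Lambda^9bT),\qquad4^J\le4e^{\Lambda/50},\qquad D:=\Lambda\ell_J\le4\Lambda e^{3\Lambda/100}. \tag{4}$$

The procedure $\mathrm{Block}_j$ extends a given history by $\ell_j$ trials at level $j$. It repeats Algorithm 2 until at least $\ell_j$ trials have been appended, and returns the first $\ell_j$. The simulator calls $\mathrm{Block}_J$ once.

---

**Algorithm 2: One attempt at level $j$**

1. *Propose.* Generate $\ell_j$ further trials at level $j-1$ by four successive calls to $\mathrm{Block}_{j-1}$. For $j=0$, generate them without users. Let their queries be $\phi_1,\dots,\phi_d$ and their answers $a_1,\dots,a_d$. Set
$$\Phi_t=[\phi_t]_{K_j},\qquad\Delta_t=[\phi_t]_{K_j}-[\phi_t]_{K_{j-1}},\qquad R=2^{j+1}\Lambda.$$
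2. *Cut.* Measure the vector $\Delta$ with radius $R$ and noise $\sigma$, obtaining $\hat r$. Let $c$ be the first $t$ with $|\hat r_t|>2\theta$, or $d+1$ if there is none.
3. *Weigh.* Measure $\Phi$ with radius $R$ and noise 1, obtaining $a'$. Measure
$$f(x)=\sum_{t<c}(a_t-a'_t)\Delta_t(x)$$
with radius $\Lambda R$ and noise $\sigma$, obtaining $w$. Set $W=\exp(w-\sigma^2/2-1/\Lambda)$.
4. *Keep or discard.* With probability $1-\min\{1,W\}$, append nothing. Otherwise append the whole proposal if $c=d+1$. If $c\le d$, append only the part preceding the answer $a_c$, and finish that trial by measuring each $[\phi]_{K_j}$ with radius $K_j$ and noise 1.

---

Call an attempt *successful* if it is kept and has no cut. A successful attempt ends the call to $\mathrm{Block}_j$.

### Theoretical Analysis

*Proof of Theorem 3.* Fix a level $j$ and a starting history. Write $r_t=P\Delta_t$ for the change in the $t$-th mean between levels $j-1$ and $j$.

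**Step 1: a stretch of $\ell_j$ trials carries little signal.** Consider an exact run of $\ell_j$ trials at either level $j-1$ or level $j$. Let $\hat r$ be $r$ plus independent $N(0,\sigma^2I)$ noise.

Each trial adds at most $\Lambda4^j$ to $\|\Phi(x)\|^2$. By (3), the conditional means of these additions sum to at most $4^j\Lambda^{-9}$. Thus (F1) gives, for every $x$,

$$\Pr[\|\Phi(x)\|>R]\le e^{-\Lambda}. \tag{5}$$

We also always have $\|\Delta(x)\|\le\|\Phi(x)\|\le2^J\sqrt D$.

For $j\ge1$,

$$|\Delta_t|\le2^{j-1}\mathbf 1\{|\phi_t|>2^{j-1}\}\le4^{1-j}|\phi_t|^3 .$$

This is where the third moment enters. For $j=0$ we have $r_t^2\le P\phi_t^2$. In both cases $\min\{r_t^2,1\}\le4^{1-j}P\psi(\phi_t)$. So the trial-by-trial conditional means of $\sum_t\min\{r_t^2,1\}$ total at most $4\Lambda^{-9}$. Markov's inequality and (F1) give

$$\Pr\big[\max_t|r_t|>\theta\big]\le\frac4\Lambda,\qquad\Pr\Big[\sum_t\min\{r_t^2,9\theta^2\}>\Lambda^{-5}\Big]\le e^{-\Lambda}.$$

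For the second bound we used $8\Lambda^{-9}+9\theta^2\Lambda^2\le\Lambda^{-5}$. Moreover, $\max_t|\hat r_t-r_t|\le\theta$ except with probability $2De^{-\Lambda^2/2}\le e^{-\Lambda}$.

For the analysis, let $c'$ be the smaller of $c$ and the first $t$ with $\sum_{t'\le t}r_{t'}^2>\Lambda^{-5}$. When the estimates are accurate, $|r_t|\le3\theta$ for all $t<c$, and a cut requires some $|r_t|>\theta$. Therefore

$$\sum_{t<c'}r_t^2\le\Lambda^{-5}\ \text{ always},\qquad\Pr[c'\ne c]\le2e^{-\Lambda},\qquad\Pr[c'\le d]\le\frac4\Lambda+2e^{-\Lambda}. \tag{6}$$

**Step 2: an idealized attempt has the right law.** Suppose that the proposal is exactly at level $j-1$, that all measurements are exactly Gaussian with the untruncated means, and that $c'$ replaces $c$. Write

$$a_t=P[\phi_t]_{K_{j-1}}+z_t,\qquad a'_t=P[\phi_t]_{K_j}+\xi_t,\qquad w=Pf+\sigma\xi_0,$$

with standard normal noises. Then $a_t-a'_t=z_t-\xi_t-r_t$.

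The measurement noises are independent of the proposal, so we may imagine them revealed along the way. In that order, $r_t$, $\Delta_t$ and the event $\{t<c'\}$ are all determined before $z_t$ and $\xi_t$. Averaging over the $\xi$'s gives

$$\mathbb E[W\mid\text{proposal},\hat r]=e^{-1/\Lambda}\prod_{t<c'}\exp\big(z_tr_t-r_t^2/2\big).$$

The product is exactly the likelihood ratio of level $j$ to level $j-1$ for the part of the proposal that is kept.

The cap on $W$ has little effect. Taking $s=\Lambda^2$ in (F2) and using (6),

$$\mathbb E(W-1)_+\le\mathbb EW^s\le\exp\big(s^2\Lambda^{-5}+s^2\sigma^2/2-s/\Lambda\big)\le2e^{-\Lambda}.$$

Hence the idealized attempt is within $2e^{-\Lambda}$ of the following *perfect attempt*. With probability $1-e^{-1/\Lambda}$, it does nothing. Otherwise it runs at level $j$ to the end of the trial containing query $c'$, or for $\ell_j$ trials if there is no cut.

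This endpoint is a stopping time, since it depends only on the run so far and on independent noise. Concatenating perfect attempts therefore produces an exact run at level $j$. By (6) applied at level $j$, each perfect attempt is successful with probability at least $1-5/\Lambda-2e^{-\Lambda}$.

**Step 3: real attempts are close to perfect ones.** Let $E_j$ be the largest error of $\mathrm{Block}_j$ over starting histories, with $E_{-1}=0$. We apply (F3), taking expectations under the idealized attempt.

The proposal contributes $4E_{j-1}$, and replacing $c$ by $c'$ contributes $2e^{-\Lambda}$. There are at most $\Lambda+3$ measurements. For each, the first term of (2) is at most $\Lambda^{O(1)}4^J\epsilon^{-2}e^{-\Lambda}$. The second term vanishes for the measurements in line 4. By (5), its expectation for $\Phi$ and $\Delta$ is at most $2^J\sqrt D\,e^{-\Lambda}/\sigma$.

It remains to consider

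$$f(x)=\sum_{t<c'}(z_t-\xi_t)\Delta_t(x)-\sum_{t<c'}r_t\Delta_t(x).$$

By (6), the second sum has magnitude at most $\|\Delta(x)\|$. So (5) and (F2) give $\Pr[|f(x)|>\Lambda R]\le3e^{-\Lambda}$. Also $\mathbb Ef(x)^2\le6\cdot4^JD$. By Cauchy–Schwarz, the second term of (2) has expectation at most $\sqrt{18\cdot4^JDe^{-\Lambda}}/\sigma$.

By (4), a real attempt is thus within $4E_{j-1}+e^{-2\Lambda/5}$ of a perfect one. A call uses at most two perfect attempts in expectation, so

$$E_j\le8E_{j-1}+2e^{-2\Lambda/5}.$$

It follows that $E_j\le8^{J+1}e^{-2\Lambda/5}\le e^{-\Lambda/3}$ for all $j$. In particular, whatever has happened before it, a real attempt is successful with probability at least $1-6/\Lambda$.

**Step 4: the number of users.** Put $N_j=\lceil\Lambda^2(4+60/\Lambda)^{J-j}\rceil$. By (F1), except with probability $(J+1)e^{-\Lambda}$, at most $13N_j/\Lambda$ of the first $N_j$ attempts at each level $j$ are unsuccessful.

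On this event, fewer than $N_j$ attempts are made at level $j$, by downward induction. At level $J$ there is one call, hence at most one successful attempt. At level $j<J$ there are at most $4N_{j+1}$ calls, whereas $N_j$ attempts would include at least $(1-13/\Lambda)N_j>4N_{j+1}$ successful ones.

Since $J\le\Lambda$, we have $N_j=O(\Lambda^24^{J-j})$. The largest ratio of radius to noise at level $j$ is $2^{j+1}\Lambda^7$. So an attempt uses $O(\Lambda^{15}4^j/\epsilon^2)$ users outside its recursive calls. Summing over levels gives $O(\Lambda^{18}4^J/\epsilon^2)$, which by (4) is the claimed bound.

The simulator aborts before exceeding this number of users. Its total error is at most $e^{-\Lambda/3}+(J+1)e^{-\Lambda}\le e^{-\Lambda/4}$. ∎

*Proof of Theorem 1.* Form a query algorithm that follows the given protocol and produces each message by repeating Algorithm 1. It gives up if a message takes more than $2\Lambda M$ trials. It therefore has at most $T=\lceil8\Lambda HB\rceil$ trials. By Lemma 1, its output at threshold $\infty$ is within $n\big(e^{-\Lambda}+O(e^{-\min\{1,\lambda\}\Lambda/500})\big)\le\gamma/3$ of the true transcript.

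Let $\kappa=(C_1\Lambda^3B/\gamma)^{1/\lambda}\ge1$ and $K=\Lambda\kappa$. For every real $u$,

$$(|u|-K)_+\le\Lambda\kappa^{-\lambda}G(|u|/\Lambda),\qquad\psi([u]_K)\le2\Lambda^3\kappa^{(2-\lambda)_+}G(|u|/\Lambda).$$

By the first inequality, Lemma 2 and (F3), the runs at thresholds $\infty$ and $K$ are within $O(\Lambda^3B\kappa^{-\lambda})$. This is at most $\gamma/3$ for a large constant $C_1$.

By the second inequality and Lemma 2, condition (3) holds for every $P$ with $b=C_2\Lambda^4\kappa^{(2-\lambda)_+}/H$, for a constant $C_2\ge1$. The size conditions of Theorem 3 hold when $C_0$ is large, and its error is then at most $\gamma/3$. Finally, $B\le\kappa^\lambda$ gives $bT+K^2=O(\Lambda^5(B+\kappa^2))$. The number of users is therefore

$$O\Big(\Lambda^{32+6/\lambda}\,\epsilon^{-2}\big(B+(B/\gamma)^{2/\lambda}\big)\Big).$$

Each user sends one RR bit, so privacy holds for all records, whether or not the simulation succeeds. ∎

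## 6 Lower Bounds

### Naming a Keyword

Take a dictionary of $2k$ words arranged in $k\ge2$ pairs. For $v\in\{0,1\}^k$, the topic $P_v$ is uniform on the *keywords* $(j,v_j)$, $j\le k$. Each user holds one word from the topic, and the collector names a word or abstains. With $v$ uniform, let $p_+$ be the probability of naming a keyword and $p_-$ the probability of naming another word.

**Lemma 4.** *Every fully interactive $\epsilon$-LDP protocol with $N$ users satisfies*

$$p_+-2p_-\le k\exp\Big(-\frac{k^2}{128N\epsilon^2}\Big).$$

*Proof.* Let $P$ and $P'$ be at distance $\eta$. The likelihood ratio of their transcripts is $\prod_i(1+U_i)$, where

$$U_i=\frac{P'g_i(\tau,\cdot)}{Pg_i(\tau,\cdot)}-1,\qquad|U_i|\le\eta(e^\epsilon-1)\le h:=2\epsilon\eta.$$

For any set $I$ of users, $\prod_{i\in I}(1+U_i)$ is the likelihood ratio when only those users draw from $P'$. It has mean 1 under $P$, so

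$$\mathbb E_P\prod_{i\in I}U_i=0\qquad\text{for every nonempty }I. \tag{7}$$

By convexity, $e^{-sU_i}\le\cosh(sh)-U_i\sinh(sh)/h$. Multiplying these bounds and using (7) gives $\mathbb E_Pe^{-s\sum U_i}\le e^{Ns^2h^2/2}$. Thus $\sum_iU_i\ge-1/4$ except with probability $e^{-1/(32Nh^2)}$.

Now take $P=P_v$ and $P'=P_{v^j}$, where $v^j$ is $v$ with bit $j$ flipped, so that $h=2\epsilon/k$. If $Nh^2>1/4$, the claimed bound exceeds 1. Otherwise $h\le1/2$, and $\ln(1+U_i)\ge U_i-h^2$. Outside the exceptional event, the likelihood ratio is then at least $e^{-1/2}>1/2$. Hence

$$\Pr_v[\text{output }(j,v_j)]\le2\Pr_{v^j}[\text{output }(j,v_j)]+e^{-1/(32Nh^2)}.$$

The word $(j,v_j)$ is not a keyword under $v^j$. Sum over $j$ and average over $v$. ∎

Now consider *sampled randomized response* with rate $p$. With probability $1-p$, the user sends a blank. Otherwise the user sends the true word with probability $0.9$, and a word from the uniform prior with probability $0.1$. Blanks have likelihood ratio 1, and words have likelihood ratio at most $19k$. So this randomizer is $(\alpha,\rho)$-RLDP whenever

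$$p\,(19k)^\lambda\le\lambda\rho. \tag{8}$$

The collector names the first word it receives, which is a keyword with probability $0.95$.

*Proof of Theorem 2.* We give one protocol for each term. The one with the larger term proves the theorem.

Set $p=10\gamma/n$ and take the largest $k$ allowed by (8). Then $k=\Theta((B/\gamma)^{1/\lambda})$, and $k\ge2$ for large $B$. Some word arrives with probability at least $1-e^{-10\gamma}\ge6\gamma$, so $p_+-2p_-\ge5\gamma$. A $\gamma$-simulation therefore achieves $p_+-2p_-\ge2\gamma$. Lemma 4 gives $N\ge k^2/(128\epsilon^2\ln(k/\gamma))$, which is the second term.

For the first term, let records be bits. Each user applies RR with budget $\sqrt{\rho/\alpha}$, which is $(\alpha,\rho)$-RLDP. By Chebyshev's inequality, for a suitable $\eta=\Theta(B^{-1/2})$, the transcripts under biases $1/2$ and $1/2+\eta$ are at distance at least $0.9$. The simulator's transcripts are then at distance at least $0.7$. By (7), their $\chi^2$ divergence is at most

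$$\mathbb E_P\prod_i(1+h^2+2U_i)-1=(1+h^2)^N-1,\qquad h=2\epsilon\eta.$$

This forces $Nh^2=\Omega(1)$, that is, $N=\Omega(B/\epsilon^2)$. ∎

### Dependence on the Dictionary

The simulation also yields lower bounds for Rényi protocols.

**Corollary 1.** *With budget 1 per user at order $\alpha$, the number of users that a sequential protocol needs to name a keyword with probability $0.9$ for every $v$ is $k^{\min\{\alpha-1,\,2\}}$, up to powers of $\log k$.*

*Proof.* Sampled randomized response with equality in (8) succeeds with $\lceil5/p\rceil=O(k^\lambda)$ users. Alternatively, $O(k^2)$ RR users reveal which word of the first pair has frequency $1/k$.

Conversely, apply Theorem 1 with $\epsilon=1$ and $\gamma=1/10$ to a protocol with $n$ users. The resulting pure protocol has $p_+\ge0.8$, and hence $p_+-2p_-\ge0.4$. Lemma 4 gives $\tilde O(n^{\max\{1,2/\lambda\}})\ge\Omega(k^2/\log k)$. ∎

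On this task, heavy tails do reduce the dependence on the dictionary when $\alpha<3$, and subsampled randomized response makes nearly optimal use of them. No fixed order $\alpha>1$ removes the dependence.

## 7 Related Work

Three lines of research are closest to ours.

**Relaxations of Local Privacy.** Bun, Nelson, and Stemmer (2018) convert approximate LDP to pure LDP for small $\delta$, and Cheu et al. (2019) extend the conversion to large $\epsilon$. Both treat one randomizer at a time by rejection sampling, a technique that Kasiviswanathan et al. (2011) used to simulate LDP by statistical queries. Algorithm 1 follows this tradition, while Algorithm 2 shares the cost of the tail across many adaptively chosen randomizers. Duchi and Rogers (2019) and Duchi and Ruan (2024) prove estimation lower bounds under Rényi privacy. Shvets (2026) studies optimal channels for estimation under Rényi constraints and discusses thinned randomized response. We know of no earlier simulation for all tasks with near-linear cost at a finite order, and no earlier polynomial separation for orders in $[2,3)$.

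**Interaction and Compression.** Joseph et al. (2019) decompose a randomizer into a data-independent part and a less private part. For $\epsilon_0<\epsilon\le1$, this replaces $n$ users with budget $\epsilon_0$ by $O(n\epsilon_0/\epsilon)$ users with budget $\epsilon$. Theorem 1 makes the ratio quadratic, up to logarithmic factors. Joseph, Mao, and Roth (2020) obtain quadratic scaling for tasks derived from two-party communication, building on Braverman and Mao (2015). Rejection sampling of whole stretches of a protocol comes from interactive compression (Barak et al. 2010). The tail bound in Lemma 4 is Azuma's (1967) argument for multiplicative systems, and it parallels the group privacy bound of Bun, Nelson, and Stemmer.

**Sampling with Noisy Weights.** The Poisson coin in Lemma 3 is standard in exact simulation (Beskos and Roberts 2005). Algorithm 2 cancels an unknown quadratic term with a second set of answers, adapting the auxiliary-variable method of Møller et al. (2006) and Murray, Ghahramani, and MacKay (2006). The correction $-\sigma^2/2$ is the penalty method of Ceperley and Dewing (1999). Proposing a continuation and cutting it after one joint check resembles speculative decoding (Leviathan, Kalman, and Matias 2023).

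## 8 Conclusion

For sequential protocols on i.i.d. records with individual budgets at most 1, we determined the worst-case cost of replacing Rényi local privacy by pure local privacy, up to logarithmic factors. At constant error, the cost is nearly linear in the total budget from order three upward, and has exponent $2/(\alpha-1)$ below order three. Our simulator adds rounds of interaction, and we have not optimized its large power of the logarithm. It remains open whether constant overhead is possible above order three, and whether the simulation extends to protocols that revisit users.
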